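\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}

\title[Avoidance of saddle points in infinite dimensions]{Global avoidance of saddle points for Backtracking New Q-Newton's method in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong proved that Backtracking New Q-Newton's method avoids saddle points on finite dimensional Riemannian manifolds, and left the infinite dimensional case open. We prove the following for the version of the method which he designed for that case.

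- Avoidance of saddle points: It holds on manifolds of finite or infinite dimension, with an analytic retraction, under a compactness condition. This condition is automatic in finite dimensions and holds for semilinear variational problems. For $C^4$ cost functions, the exceptional pairs (initial point, parameter) lie in countably many Lipschitz hypersurfaces.

- Convergence guarantee: For coercive Morse functions of Leray--Schauder type on a Hilbert space, the method almost surely converges to a local minimum, in norm and quadratically.

- Failure without compactness: There is a smooth Morse function on Hilbert space for which, whatever the parameter, an open set of initial points is attracted to a saddle point.
\end{abstract}
\maketitle

\section{Introduction}
Let $X$ be a Riemannian manifold or a Hilbert space. We consider the problem of minimising a function $f:X\to\R$ by an iterative rule $x_{n+1}=H(x_n)$. Truong \cite{T} divides the analysis of such a rule into two tasks.

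{\bf Task 1.} Show that cluster points of $\{x_n\}$ are critical points, and that under reasonable hypotheses the sequence converges.

{\bf Task 2.} Show that, for a random initial point, the limit is not a saddle point.

Here a {\em saddle point} is a critical point at which the Hessian is invertible and has some negative spectrum.

The main theorem of \cite{T} (Theorem 1.2 there) treats both tasks on finite dimensional manifolds. Its part 2ii) says that Backtracking New Q-Newton's method, with random parameters, avoids the saddle points of a $C^3$ function. The precise statement \cite[Theorem 2.21]{T} includes an analyticity assumption on the retraction. In infinite dimensions, \cite[Theorem 3.5]{T} provides only a local stable manifold at each saddle point, and global avoidance is left open. The missing ingredient is a version of \cite[Theorem 2.16]{T}, which says that for almost every parameter the preimage of a null set is null.

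We prove global avoidance in any dimension under a compactness condition, and show that it is false without that condition. We first recall the algorithm and fix the notion of a negligible set.

\subsection{The algorithm}
Throughout, $X$ is a second countable smooth manifold modelled on a separable real Hilbert space $E$, of finite or infinite dimension. It carries a smooth Riemannian metric for which the tangent spaces are complete. We fix a smooth strong local retraction, as in \cite{T}. This consists of a continuous $r:X\to(0,\infty]$ and a smooth map $(x,v)\mapsto R_x(v)\in X$, defined for $v\in T_xX$ with $\|v\|<r(x)$. One requires that $R_x(0)=x$, that $DR_x(0)=Id$, and that $R_x$ is a diffeomorphism onto an open set. On a Hilbert space we take $R_x(v)=x+v$ and $r$ constant, unless stated otherwise.

Write $g=\operatorname{grad}f$, $A=\operatorname{Hess}f$ and $|A|=\sqrt{A^2}$. Fix $\tau>1$; this is the exponent $1+\alpha$ of \cite{T}.

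\begin{definition}[BNQN]\label{DefAlg}
Let $\delta>0$. If $g(x)=0$, put $H_\delta(x)=x$. Otherwise put
\[
\sigma=\delta\|g(x)\|^\tau,\qquad w=(|A(x)|+\sigma)^{-1}g(x),\qquad H_\delta(x)=R_x(-\gamma w),
\]
where $\gamma$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ such that
\[
\gamma\|w\|<r(x)/2\quad\text{and}\quad f(R_x(-\gamma w))-f(x)\le-\tfrac{\gamma}{3}\la g(x),w\ra .
\]
The algorithm is $x_{n+1}=H_\delta(x_n)$. Its exceptional set is
\[
\cE=\{(x_0,\delta)\in X\times(0,\infty):\ \{x_n\}\text{ converges to a saddle point}\},
\]
with slices $\cE_\delta=\{x_0:(x_0,\delta)\in\cE\}$.
\end{definition}

{\bf Remark.} This is the Simplified BNQN of \cite{T}. Long steps are shortened by a factor from a discrete set, as in the Riemannian algorithms of that paper. On Hilbert spaces, \cite{T} shortens them by replacing $w$ with $w/\max\{1,\|w\|\}$. We call this the normalised version, and discuss it in Theorem \ref{ThmCounter} and Proposition \ref{PropNormal}.

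\subsection{Thin sets and Condition F}
A subset of $E$ is {\em shy} \cite{C,HSY} if it lies in a Borel set all of whose translates are null for some Borel probability measure. Shyness behaves badly under nonlinear maps: $\ell^2$ is the union of a shy set and a bi-Lipschitz image of a shy set \cite{LMP}. In particular, $\ell^2$ is a union of two sets which are weakly shy in the sense of \cite{T}. We therefore use a smaller, classical family of sets (see \cite{Z}).

\begin{definition}
A subset $Y$ of a Hilbert space is a {\em Lipschitz piece} if there are a vector $e\ne0$ and a constant $C$ such that
\begin{equation}\label{EqPiece}
\|p-q\|\le C\dist(p-q,\R e)\quad\text{for all }p,q\in Y.
\end{equation}
Equivalently, $Y$ lies in the graph of a Lipschitz function over $e^\perp$. A set is {\em thin} if it is a countable union of Lipschitz pieces. A subset of a manifold is thin if it is thin in every chart.
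\end{definition}

Thin sets are shy, and are null for every nondegenerate Gaussian measure (Lemma \ref{LemThin}).

In a chart around $x$, put
\[
S(x,v)=(\partial_vR)^{-1}\,\partial_xR:E\to E,
\]
the derivatives being taken at $(x,v)$. This operator does not depend on the chart used around $R_x(v)$, and $S(x,0)=Id$.

{\bf Condition F.} The function $f$ is $C^3$, and $X$ is covered by charts in which the following hold at every point $x$.

(F1) The map $v\mapsto S(x,v)$ is real analytic on $\{\|v\|<r(x)\}$.

(F2) $A(x)$ is a Fredholm operator, and for all $\|v\|<r(x)$ and $u\in E$ the operators
\[
S(x,v)-Id,\qquad Dg(x)-A(x),\qquad \xi\mapsto DA(x)[\xi]\,u
\]
are compact.

Condition (F1) holds for every real analytic retraction, and (F2) is automatic in finite dimensions. Infinite dimensional examples are given in Section \ref{SubPrelim}.

\subsection{The main results}

\begin{theorem}\label{ThmMain}
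Let $X$ be a Riemannian manifold of finite or infinite dimension, and assume Condition F.

1) If $f$ is $C^4$, then $\cE$ is a thin subset of $X\times(0,\infty)$.

2) If $X$, its metric, $R$ and $f$ are real analytic, then $\cE_\delta$ is thin for all but countably many $\delta$.

3) With $f$ only $C^3$, for all but countably many $\delta$ the set $\cE_\delta$ is meagre, and has measure zero if $\dim X<\infty$.
\end{theorem}

Part 1) gives more than measure zero even when $\dim X=k<\infty$. By Eilenberg's inequality \cite[2.10.25]{F}, for almost every $\delta$ the set $\cE_\delta$ then has $\sigma$-finite $(k-1)$-dimensional Hausdorff measure.

On Hilbert spaces we obtain both tasks, with convergence in norm. The convergence statements of \cite[Theorem 3.5]{T} are in the weak topology.

\begin{theorem}\label{ThmHilbert}
Let $X$ be a separable Hilbert space and let $f$ be $C^4$.

1) Assume that $\nabla^2f(x)-\nabla^2f(y)$ is compact for all $x,y$. If $\mu$ is a nondegenerate Gaussian measure on $X$, then $\cE_\delta$ is $\mu$-null for almost every $\delta$. If $f$ is real analytic, then $\cE_\delta$ is shy for all but countably many $\delta$.

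2) Assume that $\nabla f(x)=Lx+K(x)$, where $L$ is a bounded invertible linear operator and $K$ maps bounded sets into compact sets. Assume also that $\nabla^2f$ is bounded on bounded sets. Then part 1) applies, and every weakly convergent BNQN sequence converges in norm.

3) In the setting of 2), assume that $f$ has bounded sublevel sets and an invertible Hessian at every critical point. Then every BNQN sequence converges in norm. For $(x_0,\delta)$ outside a thin set, the limit is a local minimum and the convergence is quadratic.
\end{theorem}

The compactness assumption cannot be dropped, and no choice of $\delta$ makes up for it.

\begin{theorem}\label{ThmCounter}
Let $X$ be an infinite dimensional separable Hilbert space, and fix $\tau>1$ and $r\in(0,\infty]$. There is a $C^\infty$ function $f:X\to\R$ with the following properties.

1) $f$ is bounded below, has bounded sublevel sets, and $\nabla^2f$ is bounded on bounded sets. Every sequence along which $\nabla f\to0$ has a convergent subsequence. The critical points of $f$ are two nondegenerate minima and one saddle point of index $1$.

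2) For every $\delta>0$, the interior of $\cE$ meets $X\times\{\delta\}$. In particular, every $\cE_\delta$ contains a nonempty open set. The same holds for the normalised version.
\end{theorem}

By part 1), this function satisfies all the hypotheses of \cite[Theorem 3.5]{T}, including its Condition C. So in that generality the question has a negative answer.

{\bf Earlier work and the method.} The algorithm goes back to \cite{Tetal,T1}, and the use of $|A|$ to \cite{D}; see also \cite{RSFN}. The infinite dimensional saddle-free Newton method of \cite{LS} uses Gaussian perturbations along the way, whereas here only $x_0$ and $\delta$ are random. Pulling back a local stable set is the strategy of \cite{Lee}. Mu\c{s}at and Boumal \cite{MB} apply it to countably many iteration maps and analytic retractions, for gradient descent in finite dimensions. Smania \cite{Sm} proves shyness of stable sets for compact maps on Banach spaces, assuming that the derivatives have dense range. For BNQN this assumption can fail.

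As in \cite{T}, we use analyticity in $\delta$ and the limit $\delta\to\infty$ to show that each point is degenerate for only a discrete set of parameters. In finite dimensions one then concludes by Fubini's theorem. In infinite dimensions the iteration need not preserve the null sets of a given measure, so that argument cannot be repeated at the next step. We work in $X\times(0,\infty)$ instead, and cover the degenerate pairs by hypersurfaces. The counterexample uses a Newton step which embeds an open subset of $X\times(0,\infty)$ into $X$ with positive codimension.

{\bf Scope.} Like the Newton part of \cite{T}, our results concern nondegenerate saddle points. We treat only the simplified version of BNQN. For the normalised version, our positive result needs a random normalisation radius, and does not cover the fixed radius $1$. Condition (F1) cannot simply be omitted (Proposition \ref{PropRetr}), but we do not decide the case of the exponential map of a non-analytic metric.

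\section{Optimisation on Riemannian manifolds of arbitrary dimension}

\subsection{Preliminaries on Condition F and thin sets}\label{SubPrelim}

\begin{example}
Every finite dimensional Riemannian manifold has a retraction for which Condition F holds for all $C^3$ functions. Indeed, $X$ is diffeomorphic to a real analytic submanifold of some $\R^N$ \cite{W}. The nearest point projection $\pi$ is analytic near this submanifold, and we take $R_x(v)=\pi(x+v)$ with $r$ small enough. The given metric need not be the induced one, and need not be analytic.
\end{example}

\begin{example}\label{ExFlat}
Let $X$ be a Hilbert space, and let $f$ be a $C^3$ function whose Hessians differ from one another by compact operators. Then $S=Id$ and $Dg=A$. By the symmetry of the third derivative, $DA(x)[\xi]u=DA(x)[u]\xi$. The operator $DA(x)[u]$ is compact, being a norm limit of compact difference quotients. If $f$ has a saddle point, then one Hessian is invertible, so all Hessians are Fredholm and Condition F holds. If $f$ has no saddle point, then $\cE=\emptyset$.
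\end{example}

\begin{example}
Let $X=\{\la Kx,x\ra=1\}$ in a Hilbert space, where $K\ge0$ is a nonzero compact operator. A typical case is the mass constraint $\|u\|_{L^2}=1$ in $H^1_0$ of a bounded domain. Use the induced metric, $r=\infty$, and the analytic retraction $R_x(v)=\pi(x+v)$ with $\pi(z)=z/\la Kz,z\ra^{1/2}$. Let $f$ be the restriction of a $C^3$ function whose Hessians are compact perturbations of one Fredholm operator. Then Condition F holds.

To check (F2), write $X$ locally as the graph of a function $\beta$ over a hyperplane. Differentiating the constraint twice shows that $\nabla^2\beta$ is compact. Hence the Hessians of the local expression $\tilde f$ of $f$ are again compact perturbations of one Fredholm operator. In this chart the metric is $G=Id+\nabla\beta\otimes\nabla\beta$, and
\[
g=G^{-1}\nabla\tilde f,\qquad A=G^{-1}\Big(\nabla^2\tilde f-\frac{\la\nabla\tilde f,\nabla\beta\ra}{1+\|\nabla\beta\|^2}\nabla^2\beta\Big).
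\]
The operator $\xi\mapsto DG[\xi]u$ is compact. As in Example \ref{ExFlat}, so are the third derivatives of $\tilde f$ and $\beta$ with one argument fixed. This gives the assertions about $A$, $Dg$ and $DA$. Finally, $\partial_xR-\partial_vR$ factors through $\xi\mapsto\la\nabla^2\beta\,\xi,v\ra$, so $S-Id$ has rank at most one.
\end{example}

\begin{lemma}\label{LemThin}
Let $U$ be an open subset of a separable Hilbert space $E$.

1) If $\Phi:U\to E$ is $C^1$ and $Y$ is thin, then the set of $p\in\Phi^{-1}(Y)$ at which $D\Phi(p)$ is invertible is thin.

2) If $\psi:U\to\R$ is $C^1$, then $\{\psi=0,\ D\psi\ne0\}$ is thin.

3) A thin set lies in a thin Borel set, which is null for every nondegenerate Gaussian measure. In particular, it is shy.
\end{lemma}

\begin{proof}
1) We may assume that $Y$ satisfies (\ref{EqPiece}). By the Lindel\"of property it suffices to work near a point $p_0$ at which $T=D\Phi(p_0)$ is invertible. Given $\epsilon>0$, on a small ball around $p_0$ we have $\|\Phi(p)-\Phi(q)-T(p-q)\|\le\epsilon\|p-q\|$. If also $\Phi(p),\Phi(q)\in Y$, then
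\[
\|T^{-1}\|^{-1}\|p-q\|\le\|T(p-q)\|\le C\|T\|\dist(p-q,\R T^{-1}e)+(C+1)\epsilon\|p-q\|.
\]
For small $\epsilon$ this gives (\ref{EqPiece}) with the vector $T^{-1}e$.

2) Locally, the set is the preimage of a hyperplane under a $C^1$ diffeomorphism.

3) The closure $Y$ of a Lipschitz piece is a Lipschitz piece. Inequality (\ref{EqPiece}) survives, with a larger $C$, a small change of $e$. Let $\mu$ be a nondegenerate Gaussian measure. Its Cameron--Martin space is dense, and translations by elements of that space preserve $\mu$-null sets \cite{B}. Take $e$ in that space. The sets $Y+te$, $t\in\R$, are pairwise disjoint. If $\mu(Y)>0$, all of them have positive measure, which is impossible. Translates of thin sets are thin, so shyness follows.
\end{proof}

By part 1), thinness on a manifold can be checked in any one atlas.

\subsection{Some useful results about the iteration map}
For $c>0$, let $\chi_c(z)=z$ when $\operatorname{Re}z>-c$, and $\chi_c(z)=-z$ when $\operatorname{Re}z<-c$. On the open set where $-c\notin\spec A(x)$, define the self-adjoint operator
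\begin{equation}\label{EqRiesz}
B_c(x)=\chi_c(A(x))=\frac1{2\pi i}\oint\chi_c(z)(z-A(x))^{-1}dz .
\end{equation}
The contour surrounds the spectrum, avoids the line $\operatorname{Re}z=-c$, and can be chosen locally independent of $x$. Hence $B_c$ is as smooth as $A$. Moreover, $B_c(x)=|A(x)|$ whenever $\spec A(x)$ misses $[-c,0)$.

The first lemma is Hadamard's cone argument, with $\delta$ as an extra variable. It does not use Condition F.

\begin{lemma}\label{LemLocal}
Let $f$ be $C^3$, let $x^*$ be a critical point with invertible Hessian, and let $I\subset(0,\infty)$ be a compact interval. Take a chart with values in $T_{x^*}X$, sending $x^*$ to $0$, with derivative $Id$ there. Let $\B_\epsilon$ be the ball of radius $\epsilon$ around $0$, and let $P$ be the spectral projection of $A(0)$ for its negative spectrum.

1) There is $C$ such that, for all small $\epsilon$, on $\B_\epsilon\times I$ we have
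\[
H_\delta(x)=2Px+N(x,\delta),
\]
where $N(0,\delta)=0$ and $N$ is $C\epsilon$-Lipschitz.

2) If $P\ne0$ and $\epsilon$ is small, then
\[
W=\{(x,\delta)\in\B_\epsilon\times I:\ H_\delta^n(x)\in\B_\epsilon\text{ for all }n\}
\]
is a Lipschitz piece, and so is each of its slices at fixed $\delta$.
\end{lemma}

\begin{proof}
1) Near $0$ we have $|A|=B_c$ for a small $c$, and this operator is uniformly positive. So $Q=(|A|+\sigma)^{-1}$ is Lipschitz in $(x,\delta)$, and $Q(0,\delta)=Q_0:=|A(0)|^{-1}$. In particular $w=Qg=O(\|x\|)$.

The second derivative of $v\mapsto f(R_x(v))$ is continuous in $(x,v)$, and at $(0,0)$ it is given by $A(0)$. Hence, as $x\to0$, uniformly in $\delta\in I$,
\[
f(R_x(-w))-f(x)=-\la g,w\ra+\tfrac12\la Aw,w\ra+o(\|w\|^2).
\]
The number $\la g,w\ra=\la(|A|+\sigma)w,w\ra$ is at least $\la Aw,w\ra$, and at least a positive constant times $\|w\|^2$. Since $\frac12>\frac13$, the value $\gamma=1$ is accepted near $0$. Now write
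\[
w=Q_0A(0)x+Q_0\big(g(x)-A(0)x\big)+(Q-Q_0)g(x).
\]
The first term is $x-2Px$. The second is $O(\epsilon)$-Lipschitz, because $g$ is $C^2$ and $Dg(0)=A(0)$. So is the third, being a product of two Lipschitz factors of size $O(\epsilon)$. Finally, $R_x(v)-x-v$ has zero derivative at $(0,0)$, so it is $O(\epsilon)$-Lipschitz where $x$ and $v$ are $O(\epsilon)$. This proves 1).

2) Take $C\epsilon\le1/6$. Let $(x_0,\delta)$ and $(x_0',\delta')$ belong to $W$, with orbits $\{x_n\}$ and $\{x_n'\}$. Put
\[
a_n=\|P(x_n-x_n')\|,\qquad b_n=\|(Id-P)(x_n-x_n')\|,\qquad d=|\delta-\delta'|.
\]
Then $a_{n+1}\ge2a_n-\frac16(a_n+b_n+d)$ and $b_{n+1}\le\frac16(a_n+b_n+d)$. If $a_n>\max\{b_n,d\}$, it follows that $a_{n+1}\ge\frac32a_n$ and $a_{n+1}>\max\{b_{n+1},d\}$. As $\{a_n\}$ is bounded, we must have $a_0\le\max\{b_0,d\}$. This gives (\ref{EqPiece}) with the vector $(e,0)$, for any $e\ne0$ in the range of $P$. For a slice, take $d=0$.
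\end{proof}

The map $H_\delta$ need not be smooth, because of the line search and the absolute value. We replace it by countably many smooth maps.

{\bf Branches.} Fix a rational $c>0$ and $\gamma\in\{1,\frac12,\frac14,\dots\}$, and write $B=B_c$. Let $\Omega$ be the open set of pairs $(x,\delta)\in X\times(0,\infty)$ such that
\[
g(x)\neq0,\quad -c\notin\spec A(x),\quad \spec(B(x)+\sigma)\subset(0,\infty),\quad \gamma\|w\|<r(x),
\]
where now $w=(B(x)+\sigma)^{-1}g(x)$. The {\em branch} given by $(c,\gamma)$ is the map
\[
h:\Omega\to X,\qquad h(x,\delta)=R_x(-\gamma w).
\]
Let $\cD\subset\Omega$ be the set where $D_xh$ is not invertible. Since $\|w\|$ decreases with $\delta$, the set $\Omega^x=\{\delta:(x,\delta)\in\Omega\}$ is either empty or an interval unbounded above.

The spectrum of a self-adjoint Fredholm operator does not accumulate at $0$. So under Condition F, for every noncritical $x$ and every $\delta$, there is a branch with $(x,\delta)\in\Omega$ and $H_\delta(x)=h(x,\delta)$.

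\begin{lemma}\label{LemBranch}
Assume Condition F, and fix a branch. Then $\Omega$ is a countable union of open sets $U\times I$, with $I$ an interval, each carrying a continuous real function $\phi$ such that:

1) $\cD\cap(U\times I)=\{\phi=0\}$.

2) For every $x\in U$, the function $\phi(x,\cdot)$ is real analytic and not identically zero.

3) If $f$ is $C^4$, then all the functions $\partial_\delta^j\phi$, $j\geq 0$, are $C^1$. If all the data are real analytic, then $\phi$ can be chosen real analytic.
\end{lemma}

\begin{proof}
In a chart given by Condition F, we have $D_xh=\partial_vR\cdot T$, where $\partial_vR$ is invertible and
\begin{align}
T&=S(x,-\gamma w)-\gamma D_xw,\label{EqT}\\
D_xw\,\xi&=(B+\sigma)^{-1}\big(Dg\,\xi-DB[\xi]w-D_x\sigma[\xi]\,w\big).\label{EqDw}
\end{align}

{\bf Step 1: $T$ is Fredholm of index $0$.} By (\ref{EqRiesz}),
\[
DB[\xi]w=\frac1{2\pi i}\oint\chi_c(z)(z-A)^{-1}DA[\xi](z-A)^{-1}w\,dz .
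\]
Apply (F2) to the real and imaginary parts of $(z-A)^{-1}w$. As an operator acting on $\xi$, the integrand is compact, and it is norm continuous in $z$. Hence $\xi\mapsto DB[\xi]w$ is compact. The last term in (\ref{EqDw}) has rank at most one. Using the rest of (F2), we obtain
\[
T=Id-\gamma(B+\sigma)^{-1}A+\text{(a compact operator)}.
\]
Consider the function $1-\gamma\lambda/(\chi_c(\lambda)+\sigma)$ on $\spec A$. Its denominator is positive by the definition of $\Omega$. The function is at least $1$ for $\lambda\le0$, and equals $1-\gamma\lambda/(\lambda+\sigma)>0$ for $\lambda>0$. So $Id-\gamma(B+\sigma)^{-1}A$ is invertible, which proves the claim.

{\bf Step 2: A local determinant.} Fix a point of $\Omega$. By Step 1, there is an operator of finite rank $K=K_1K_2$, with $K_2:E\to\R^m$ and $K_1:\R^m\to E$, such that $T+K$ is invertible on a neighbourhood $U\times I\subset\Omega$ of this point. Put
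\[
\phi=\det\big(Id_{\R^m}-K_2(T+K)^{-1}K_1\big).
\]
Since $T=(T+K)\big(Id-(T+K)^{-1}K_1K_2\big)$, the operator $T$ is invertible exactly when $\phi\ne0$. This is 1).

By (F1), (\ref{EqT}) and (\ref{EqDw}), $\phi$ is analytic in $\delta$. Moreover, $\phi$ is a smooth function of $x$, $\delta$, $g(x)$, $Dg(x)$, $B(x)$ and $DB(x)$. If $f$ is $C^4$, the last four are $C^1$ in $x$, which gives the first claim of 3). The conclusion of Step 1 is independent of the chart. So for analytic data we may perform Step 2 in an analytic chart, which gives the second claim. Countably many sets $U\times I$ cover $\Omega$.

{\bf Step 3: $\phi(x,\cdot)$ is not identically zero.} Fix $x$ with $\Omega^x\neq\emptyset$, and let $O$ be the interior of $\{\delta:(x,\delta)\in\cD\}$. By Step 2 and the identity theorem, $O$ is also closed in the interval $\Omega^x$. As $\delta\to\infty$, both $(B+\sigma)^{-1}$ and $w$ are $O(1/\delta)$, while $D_x\sigma=O(\delta)$. Thus $D_xw\to0$ and $T\to S(x,0)=Id$. Therefore $O\ne\Omega^x$, and so $O$ is empty. This proves 2).
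\end{proof}

\subsection{Global avoidance of saddle points and convergence to local minima}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Saddle points are isolated critical points, so there are at most countably many. Let $\mathcal W$ be the union of the sets $W$ of Lemma \ref{LemLocal}, over all saddle points and all intervals $I=[1/k,k]$ with $k\geq2$ an integer. This set is thin, and so are its slices $\mathcal W_\delta$. With $\Phi(x,\delta)=(H_\delta(x),\delta)$, we have
\begin{equation}\label{EqPull}
\cE\subset\bigcup_{n\ge0}\Phi^{-n}(\mathcal W),\qquad \cE_\delta\subset\bigcup_{n\ge0}H_\delta^{-n}(\mathcal W_\delta).
\end{equation}

1) Fix a branch. By Lemma \ref{LemBranch}, each zero of $\phi(x,\cdot)$ has finite order. Hence
\[
\cD\cap(U\times I)\subset\bigcup_{j\ge0}\{\partial_\delta^j\phi=0,\ \partial_\delta^{j+1}\phi\ne0\}.
\]
(This way of covering a zero set is standard; see \cite{M}.) The functions $\partial^j_\delta\phi$ are $C^1$, so $\cD$ is thin by part 2) of Lemma \ref{LemThin}.

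On $\Omega\setminus\cD$, the map $(x,\delta)\mapsto(h(x,\delta),\delta)$ has invertible derivative. By part 1) of Lemma \ref{LemThin} and the thinness of $\cD$, the preimage in $\Omega$ of any thin set $Y$ is thin. Now $\Phi^{-1}(Y)$ is contained in the union of these preimages over the countably many branches, together with $Y$ itself, which accounts for the critical points. So $\Phi^{-1}(Y)$ is thin, and (\ref{EqPull}) gives the result.

2) and 3) Fix a branch and one of the sets $U\times I$. Put $Z_\delta=\{x\in U:\phi(x,\delta)=0\}$, and let $\{u_i\}$ be a dense sequence in $U$. Each $u_i$ lies in $Z_\delta$ for only countably many $\delta$. So for all but countably many $\delta$, the relatively closed set $Z_\delta$ contains no $u_i$ and is nowhere dense.

Suppose moreover that $\phi$ is analytic. For such $\delta$, the Taylor series of $\phi(\cdot,\delta)$ is nonzero at each point of $Z_\delta$. Fix an orthonormal basis of $E$, and consider a nonvanishing iterated partial derivative of least order at that point. We see that the point lies in $\{\psi=0,\ D\psi\ne0\}$ for one of the countably many iterated partial derivatives $\psi$ of $\phi(\cdot,\delta)$, order zero included. Hence $Z_\delta$ is thin.

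Suppose instead that $\dim X<\infty$. Fix compact sets $U'\subset U$ and $I'\subset I$, and $\epsilon>0$. If $Z_\delta\cap U'$ had measure at least $\epsilon$ for infinitely many $\delta\in I'$, some $x\in U'$ would belong to infinitely many of these sets. This contradicts part 2) of Lemma \ref{LemBranch}. So $Z_\delta$ is null for all but countably many $\delta$.

Let ``small'' mean meagre, thin or null, according to the case. Discard the exceptional $\delta$ for all branches and all sets $U\times I$; they form a countable set. For the remaining $\delta$, each map $h(\cdot,\delta)$ is a local diffeomorphism outside a small set. As in 1), preimages of small sets under $H_\delta$ are small, and (\ref{EqPull}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmHilbert}]
1) By Example \ref{ExFlat} and Theorem \ref{ThmMain}, $\cE$ is thin. The product of $\mu$ with the standard Gaussian measure on $\R$ is a nondegenerate Gaussian measure on $X\times\R$. Lemma \ref{LemThin} and Fubini's theorem give the first claim. The second follows from part 2) of Theorem \ref{ThmMain} and Lemma \ref{LemThin}.

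2) The derivative of a compact map is a compact operator, so 1) applies. Let $\{x_n\}$ be a bounded BNQN sequence. We claim that $g_n=\nabla f(x_n)$ tends to $0$.

On the $1$-neighbourhood of the sequence, $f$ and $\nabla f$ are bounded, and $\|\nabla^2f\|\le M$ for some $M$. Fix $\epsilon>0$. Whenever $\|g_n\|\ge\epsilon$, we have
\[
\|w_n\|\le\frac{\|g_n\|}{\sigma_n}\le C_1,\qquad \la g_n,w_n\ra\ge\frac{\|g_n\|^2}{M+\sigma_n}\ge c_1>0,
\]
with constants independent of $n$. By Taylor's formula, $\gamma$ passes both tests of Definition \ref{DefAlg} as soon as $\gamma C_1<\min\{1,r/2\}$ and $M\gamma C_1^2\le c_1$. So each such step decreases $f$ by at least a fixed positive amount. Since $\{f(x_n)\}$ is nonincreasing and bounded, there are only finitely many such steps. This proves the claim.

Now $x_n=L^{-1}(g_n-K(x_n))$, so $\{x_n\}$ is relatively compact and its cluster points are critical. A weakly convergent sequence is bounded, and therefore converges in norm.

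3) Every BNQN sequence is bounded. By the proof of 2), its cluster set $\mathcal C$ is nonempty and compact, and $\dist(x_n,\mathcal C)\to0$. As critical points are isolated, $\mathcal C$ is finite. Part 1) of Lemma \ref{LemLocal} gives $\|x_{n+1}-x_n\|\to0$, so $\mathcal C$ is a single point $x^*$. If $(x_0,\delta)\notin\cE$, then $\nabla^2f(x^*)$ is positive and invertible, so $x^*$ is a local minimum. In this case $P=0$ in Lemma \ref{LemLocal}, and $\|x_{n+1}-x^*\|\le C\|x_n-x^*\|^2$ for large $n$.
\end{proof}

\begin{proposition}\label{PropNormal}
In the setting of part 1) of Theorem \ref{ThmHilbert}, take $r=\infty$, and replace $w$ by $w/\max\{1,\|w\|/\rho\}$ before the line search. Then the triples $(x_0,\delta,\rho)$ which lead to a saddle point form a thin subset of $X\times(0,\infty)^2$.
\end{proposition}

\begin{proof}
We may assume that $f$ has a saddle point. The product of a thin set with an interval is thin. This deals with the sets $\cD$ of the previous branches. It also deals with the local stable sets, since near a saddle point the normalisation is inactive, uniformly for $(\delta,\rho)$ in a compact set.

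The new branches are $x\mapsto x-tw$ with $t=\gamma\rho/\|w\|$, defined for $(x,\delta)\in\Omega$ and $0<\rho<\|w\|$. Their derivative in $x$ is $Id-tD_xw$ plus an operator of rank at most one. Since $t<1$, it is Fredholm of index $0$, by Step 1 in the proof of Lemma \ref{LemBranch}. It is also affine in $\rho$, with coefficients $C^1$ in $(x,\delta)$, and tends to $Id$ as $\rho\to0$. So Steps 2 and 3 of that proof apply with $\rho$ in place of $\delta$, and $(x,\delta)$ in place of $x$. The proof of part 1) of Theorem \ref{ThmMain} then applies unchanged.
\end{proof}

\subsection{Application: Stable solutions of a semilinear equation}
Let $O\subset\R^d$ be a bounded domain with $d\le3$, let $\lambda\in\R$, and let $b\in H^{-1}(O)$. The weak solutions in $X=H^1_0(O)$ of the Allen--Cahn equation
\[
-\Delta u+u^3-\lambda u=b
\]
are the critical points of
\[
f(u)=\int_O\Big(\tfrac12|\nabla u|^2+\tfrac14u^4-\tfrac\lambda2u^2\Big)dx-b(u).
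\]
This is a continuous polynomial on $X$ with bounded sublevel sets. The embedding $H^1_0(O)\subset L^4(O)$ is compact, so $\nabla f$ is the identity plus a compact map. By the Sard--Smale theorem \cite{S}, for $b$ in a residual subset of $H^{-1}(O)$ all critical points are nondegenerate.

Fix such a $b$. By Theorem \ref{ThmHilbert}, for every $\delta$ outside a countable set and every initial function outside a shy set, BNQN converges quadratically in $H^1_0(O)$ to a solution which is a strict local minimum of $f$.

\section{Optimisation without Condition F}

\subsection{A counterexample on Hilbert space}
Let $X$ be as in Theorem \ref{ThmCounter}. Fix a unit vector $e$, and put $Y=e^\perp$. Choose a smooth $p:\R\to\R$ such that $p(t)=-t^2/2$ on $[-1,1]$, $p''=1$ outside a compact set, and the only nonzero critical points of $p$ are two nondegenerate minima. Put
\[
f_0(u+te)=\tfrac12\|u\|^2+p(t),\qquad u\in Y,\ t\in\R.
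\]
The origin is a saddle point of index $1$. On $Y\setminus\{0\}$, both versions of BNQN have the form $u\mapsto(1-\theta)u$ with $0<\theta<1$. Armijo's condition always holds there, so $\theta$ is bounded away from $0$ on bounded sets. Hence every orbit in $Y$ converges to the origin.

We modify $f_0$ so that an open set lands in $Y$ after two steps. The first step sends the open set into a hypersurface, in such a way that $\delta$ can be read off from the new point. Along that hypersurface, we then adjust the Hessian so that the second step ends in $Y$. Below, $\B(q,\epsilon)$ denotes an open ball.

\begin{lemma}\label{LemTrap}
Let $q\in Y$ with $k=\|q\|\ge1$, and let $\delta_0>0$. There are a point $x_0$ and a smooth function $b$ with the following properties.

1) $b$ is supported in $\B(q,\frac14)\setminus Y$, has bounded Hessian, and satisfies $|b|\le1$ and $\|\nabla b\|\le\frac14$.

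2) For all $(x,\delta)$ near $(x_0,\delta_0)$, BNQN for $f_0+b$ accepts $\gamma=1$ in its first two steps. The points $x$, $H_\delta(x)$ and $H^2_\delta(x)$ lie in $\B(q,\frac14)$, and $H_\delta^2(x)\in Y$.
\end{lemma}

\begin{proof}
Let $t>0$ be small, depending on $k$, $\delta_0$, $\tau$ and $r$. Put
\begin{gather*}
x_0=q+te,\qquad g_0=\nabla f_0(x_0)=q-te,\qquad w_0=tg_0,\\
y_0=x_0-w_0=(1-t)q+(1+t)te,\qquad \lambda=t^{-1}-\delta_0\|g_0\|^\tau>0.
\end{gather*}

{\bf Step 1: The function near $x_0$.} Let $V=\operatorname{span}(q,e)$, and let $z_0,z_1,\dots$ be an orthonormal basis of $Z=V^\perp$. Write $\xi=\xi_V+\xi_Z$ accordingly. Define a self-adjoint involution $J$ as follows: $Jz_i=(-1)^iz_i$, and on $V$ it is a reflection with $Jw_0\perp w_0$. Let $U:Z\to Z$ be the shift $Uz_i=z_{i+3}$. Both $U$ and $U^*$ anticommute with $J$. Therefore
\[
M_1=J(U-U^*),\qquad M_2=U+U^*-2(t^{-1}-\lambda J)
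\]
are self-adjoint operators on $Z$, and
\begin{equation}\label{EqShift}
(t^{-1}-\lambda J)+\tfrac12(JM_1+M_2)=U\quad\text{on }Z.
\end{equation}
Extend $M_1$ and $M_2$ by zero on $V$. Put $\ell_1(\xi)=\la\xi,w_0\ra/\|w_0\|^2$ and $\ell_2(\xi)=\la\xi,Jw_0\ra/\|w_0\|^2$. Define a cubic polynomial by
\begin{align*}
f_1(x_0+\xi)={}&f_0(x_0)+\la g_0,\xi\ra+\tfrac\lambda2\la J\xi,\xi\ra\\
&+\tfrac12\ell_1(\xi)\la M_1\xi,\xi\ra+\tfrac12\ell_2(\xi)\la M_2\xi,\xi\ra+\ell_1(\xi)^2\la z_0,\xi\ra .
\end{align*}
Let $h_1(x,\delta)=x-w$ be the full step for $f_1$. At $x_0$ the Hessian $A=\lambda J$ is invertible, so $h_1$ is smooth near $(x_0,\delta_0)$. At this point $|A|+\sigma=t^{-1}Id$, so $h_1(x_0,\delta_0)=y_0$.

We compute $Dh_1$ at $(x_0,\delta_0)$. Let $\Theta[\xi]=DA(x_0)[\xi]$. Then $\Theta[\xi]u=\Theta[u]\xi$, and
\[
\Theta[w_0]\xi=M_1\xi+2\ell_1(\xi)z_0+2\la z_0,\xi\ra\frac{w_0}{\|w_0\|^2},\qquad \Theta[Jw_0]\xi=M_2\xi .
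\]
Differentiating $|A|^2=A^2$ gives $D|A|[\xi]=\frac12(J\Theta[\xi]+\Theta[\xi]J)$. Differentiating $(|A|+\sigma)w=g$ in the direction $(\xi,d)\in X\times\R$ then gives
\[
t^{-1}Dh_1(\xi,d)=(t^{-1}-\lambda J)\xi+\tfrac12\big(J\Theta[w_0]+\Theta[Jw_0]\big)\xi+D\sigma(\xi,d)\,w_0 .
\]
By (\ref{EqShift}), the right side equals
\begin{equation}\label{EqDh}
U\xi_Z+\ell_1(\xi)z_0+\Big[(t^{-1}-\lambda J)\xi_V+\la z_0,\xi\ra\frac{Jw_0}{\|w_0\|^2}+D\sigma(\xi,d)\,w_0\Big].
\end{equation}
The bracket lies in $V$.

The map (\ref{EqDh}) sends $V\times\R$ into $V\oplus\R z_0$, and we claim that it is injective there. Suppose that $\xi\in V$ and (\ref{EqDh}) vanishes. The $z_0$-component gives $\ell_1(\xi)=0$, so $\xi=aJw_0$ for a scalar $a$. The coefficient of $Jw_0$ is then $a/t$, so $a=0$. Finally $D\sigma(0,d)=d\|g_0\|^\tau$, so $d=0$. Both spaces have dimension $3$, so this restriction is bijective.

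Modulo $V\oplus\R z_0$, the map (\ref{EqDh}) acts on $Z$ as $U$, which is an isomorphism onto the closed span of $z_3,z_4,\dots$. Hence $Dh_1$ is an isomorphism from $X\times\R$ onto $\{z_1,z_2\}^\perp$. By the inverse function theorem,
\[
(x,\delta,s,s')\mapsto h_1(x,\delta)+sz_1+s'z_2
\]
is a diffeomorphism from a neighbourhood of $(x_0,\delta_0,0,0)$ onto a neighbourhood of $y_0$. Let $\Delta(y)$ and $s(y)$ be the second and third components of its inverse. Then
\begin{equation}\label{EqCode}
\Delta(h_1(x,\delta))=\delta,\qquad s(h_1(x,\delta))=0,\qquad \nabla s(y_0)=z_1.
\end{equation}

{\bf Step 2: The function near $y_0$.} Put
\begin{gather*}
g_1=\nabla f_0(y_0)=(1-t)q-(1+t)te,\qquad m=q/k+e+z_1,\\
\nu=\la m,g_1\ra=(1-t)k-(1+t)t,\qquad \kappa=\frac{(1+t)t}{\nu-(1+t)t},
\end{gather*}
and let $Q=\kappa(Id+m\otimes m)$. For small $t$ we have $\nu>0$, $\kappa>0$ and $\|Q\|=4\kappa=O(t)$. Moreover,
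\begin{equation}\label{EqQ}
\la e,y_0-Qg_1\ra=0,\qquad \la e,Qz_1\ra=\kappa,\qquad\la z_1,Qg_1\ra=\kappa\nu .
\end{equation}
For small $t$, the operator $A_1=Q^{-1}-\delta_0\|g_1\|^\tau Id$ is positive and invertible. Let $f_2$ be the quadratic polynomial with value $f_0(y_0)$, gradient $g_1$ and Hessian $A_1$ at $y_0$. For $(y,a)\in X\times\R$ near $(y_0,0)$, put
\[
\Psi(y,a)=\Big\la e,\ y-\big(A_1+a\,\nabla s(y)\otimes\nabla s(y)+\Delta(y)\|\nabla f_2(y)\|^\tau\big)^{-1}\nabla f_2(y)\Big\ra .
\]
By (\ref{EqCode}) and (\ref{EqQ}), we have $\Psi(y_0,0)=0$ and
\[
\partial_a\Psi(y_0,0)=\la e,Qz_1\ra\la z_1,Qg_1\ra=\kappa^2\nu\ne0 .
\]
So near $y_0$ there is a smooth function $a(y)$ with $a(y_0)=0$ and $\Psi(y,a(y))=0$. Define
\[
f_3=f_2+\tfrac12\,a\,s^2 .
\]
On $\{s=0\}$ we have $\nabla f_3=\nabla f_2$ and $\nabla^2f_3=A_1+a\,\nabla s\otimes\nabla s$. This Hessian is positive near $y_0$, so it equals its absolute value.

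Now let $(x,\delta)$ be near $(x_0,\delta_0)$, and let $y=h_1(x,\delta)$. By (\ref{EqCode}), the full step for $f_3$ from $y$, with the same parameter $\delta$, ends at a point whose $e$-component is $\Psi(y,a(y))=0$. That is, it ends in $Y$.

{\bf Step 3: Gluing and the line search.} Fix $t$ so small that, in addition, the following hold: $t\le 1$ and $\|Q\|\le1$; the vectors $w_0$ and $Qg_1$ are shorter than $r/2$; and $x_0$, $y_0$ and $y_0-Qg_1$ lie in $\B(q,\frac14)$. Let $\eta$ be a smooth function equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put
\[
b(x)=\eta\Big(\frac{\|x-x_0\|^2}{\epsilon^2}\Big)(f_1-f_0)(x)+\eta\Big(\frac{\|x-y_0\|^2}{\epsilon^2}\Big)(f_3-f_0)(x).
\]
For small $\epsilon$, the two terms have disjoint supports in $\B(q,\frac14)\setminus Y$. The differences $f_1-f_0$ and $f_3-f_0$ vanish to first order at $x_0$ and $y_0$ respectively. Hence $b=O(\epsilon^2)$, $\nabla b=O(\epsilon)$, and $\nabla^2b$ is bounded. This gives 1) for small $\epsilon$.

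The function $f_0+b$ equals $f_1$ near $x_0$ and $f_3$ near $y_0$. It remains to check Armijo's condition with $\gamma=1$. At $x_0$, $y_0$ and $y_0-Qg_1$, the values of $f_0+b$ are those of $f_0$. For the pair $(x_0,\delta_0)$, each of the two steps has the form $w=Q'g$, where $g$ is the gradient of $f_0$ and $0<Q'\le Id$. Thus $\|w\|^2\le\la g,w\ra$. Since $\|\nabla^2f_0\|=1$ on $\B(q,\frac14)$, the value changes by at most
\[
-\la g,w\ra+\tfrac12\|w\|^2\le-\tfrac12\la g,w\ra<-\tfrac13\la g,w\ra .
\]
The inequality is strict, so it persists for $(x,\delta)$ near $(x_0,\delta_0)$. This proves 2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmCounter}]
For each integer $k\ge1$, fix $q\in Y$ of norm $k$. Apply Lemma \ref{LemTrap} to every $\delta_0\in[1/k,k]$. Each resulting function $b$ works on a product of an open set of initial points and an open interval of parameters. Keep finitely many of these functions, whose intervals cover $[1/k,k]$.

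This gives a sequence $b_1,b_2,\dots$, with associated integers $k_i\to\infty$. Let $e_1,e_2,\dots$ be an orthonormal sequence in $Y$. Orthogonal maps fixing $e$ preserve $f_0$, and the algorithm is equivariant under them. After composing with such maps, we may assume that $b_i$ is attached to the ball $\B(k_ie_i,\frac14)$. These balls are disjoint, and a bounded set meets only finitely many of them. So
\[
f=f_0+\sum_ib_i
\]
is smooth, its Hessian is bounded on bounded sets, and $|f-f_0|\le1$. In particular, $f$ is bounded below and has bounded sublevel sets.

On the balls, $\|\nabla f\|\ge\frac34-\frac14=\frac12$. Elsewhere $f$ agrees locally with $f_0$. So $f$ has the same critical points as $f_0$, with the same Hessians. If $\nabla f(u_n+t_ne)\to0$ with $u_n\in Y$, then $u_n\to0$ and $p'(t_n)\to0$, so a subsequence converges. This proves 1).

Every $\delta>0$ lies in one of the chosen intervals. By Lemma \ref{LemTrap}, there is an open set of pairs, meeting $X\times\{\delta\}$, whose orbits reach $Y$ in two steps. Both steps are shorter than $1$, so normalisation does not affect them. Since $f=f_0$ near $Y$, these orbits converge to the saddle point $0$. This proves 2).
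\end{proof}

\subsection{A counterexample with a smooth retraction}
Some hypothesis such as (F1) is needed already in the plane. The next example is in the spirit of \cite[Remark 13]{MB}, which concerns gradient descent.

\begin{proposition}\label{PropRetr}
Let $f(x,y)=(x^2-y^2)/2$ on the Euclidean plane. There is a smooth strong local retraction, with $r=\infty$, for which every $\cE_\delta$ has nonempty interior.
\end{proposition}

\begin{proof}
Choose smooth functions $\eta_1$ and $\eta_2$ such that $\eta_1=0$ on $(-\infty,\frac12]$ and $\eta_1=1$ on $[1,\infty)$, while $\eta_2=1$ on $(-\infty,-1]$ and $\eta_2=0$ on $[-\frac12,\infty)$. Put
\[
R_{(x,y)}(v_1,v_2)=\Big(x+v_1,\ y+v_2-\eta_1(x)\,\eta_2(v_1\exp x)\,y\,\big(1-\tfrac{v_1}{x}\big)\Big).
\]
In the variable $v$ this is a shear followed by a translation, hence a diffeomorphism. It is the usual retraction when $v$ is small or $y=0$. In particular, all orbits on the $x$-axis converge to the saddle point $0$.

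We have $-w=(-tx,ty)$ with $t=1/(1+\sigma)$. Given $\delta$, choose $x_0>1$ with $x_0\exp x_0>1+\delta x_0^\tau$. For $(x,y)$ near $(x_0,0)$ and $v=-w$, both cutoffs equal $1$. So the full step ends at $((1-t)x,0)$. At $(x_0,0)$ it changes $f$ by $-t(1-t/2)x_0^2<-\frac13tx_0^2$. Hence it is accepted on a neighbourhood of $(x_0,0)$, and this neighbourhood lies in $\cE_\delta$.
\end{proof}

\end{document}
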